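\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pp}{{\mathbb P}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Exponential Gains from Tunable Linear Generative Priors in Nonlinear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tunable generative prior lets the user choose the latent dimension at inversion time. Li and Hand proved that this freedom is useless for a linear generator and noiseless linear Gaussian measurements: the full model has the smallest expected error. They asked whether nonlinear measurements, such as those of phase retrieval, can produce a benefit. We show that they can, and that the benefit can be exponential. The generator remains linear and correctly specified, and the measurements remain noiseless. If $m$ Gaussian measurements are observed through a wrapped phase or an interference intensity, a three-dimensional truncation can have an expected error smaller than that of the full model by a factor $e^{cm}$. The truncation can also recover an $n$-dimensional signal from $O(\log n)$ measurements when the full model, given order $n$ measurements, is essentially no better than the zero estimate. For real phase retrieval the answer depends on the matrix. With a Gaussian matrix and a spectrum whose tail is small, the full model nearly reproduces the optimal estimate from signed measurements, so tuning gains nothing asymptotically for summable power laws. Over all matrices, the largest gain from tuning is $e^{\Theta(m)}$.
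\end{abstract}

\section{Introduction}

Many sensing devices record a nonlinear function of linear measurements. The task is then to estimate a signal $x^\star\in\R^n$ from
\[
y_i=f(\langle a_i,x^\star\rangle),\qquad i=1,\dots,m,
\]
where $m<n$ and $f$ is a known function, called the link. The link $|u|$ gives real phase retrieval \cite{bce}. The link $e^{\mathrm iu}$ records $u$ modulo $2\pi$, as in phase unwrapping \cite{ghiglia} and modulo sampling \cite{bhandari}. The link $\cos u$ is equivalent to the intensity $|1+e^{\mathrm iu}|^2$ of the interference with a reference wave.

Generative models provide priors for such problems \cite{bora,asim,hlv}. Gunn et al.\ \cite{gunn} trained models whose latent dimension can be selected after training. In their experiments, which include compressed sensing and phase retrieval, an intermediate dimension often outperforms the full one. They explained the effect for denoising with a linear generator.

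Li and Hand \cite{lihand} then studied noiseless Gaussian compressed sensing with the priors obtained by truncating the singular value decomposition of a linear generator. They proved that no truncation improves on the full model, whatever the spectrum. They left open which changes to this setting can provably create a benefit. Their candidates include nonlinear measurement maps, phase retrieval in particular, and structured sensing operators.

This paper answers the question for these three candidates, keeping the linear family of \cite{lihand}. A periodic link is enough to make the gain exponential in $m$. Phase retrieval with Gaussian measurements gives almost no gain when the tail of the spectrum is small. Phase retrieval with a structured operator can again give an exponential gain, and this order is the largest possible there.

Several earlier results are close to ours. Xu and Hsu \cite{xuhsu} studied the choice of the number of principal components for linear measurements. Recovery through sinusoidal links was studied for sparse signals in \cite{soltani} and for a single cosine neuron in \cite{szb}. Garban and Sep\'ulveda \cite{garban} found a transition in the recovery of a Gaussian free field from its wrapped values. These works do not compare a nonlinear minimum-norm reconstruction with its truncations. For phase retrieval, Zhou et al.\ \cite{zhou} proved risk bounds and benign overfitting for the minimum-norm solution, and Barbier et al.\ \cite{barbier} computed the asymptotic Bayes error for i.i.d.\ priors. Our Theorem~\ref{thm:gaussian} compares the minimum-norm solution directly with the optimal estimate from signed data, for arbitrary spectra.

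\subsection{Methodology}

Let $G_n=U\Sigma V^\top\in\R^{n\times n}$ have singular values $\sigma_1\ge\dots\ge\sigma_n>0$. Following \cite{lihand}, the model of dimension $k$ is $\mathcal G_k=U_k\Sigma_k$, formed from the leading $k$ singular vectors and values. The signal and the data are
\[
x^\star=\mathcal G_nz^\star,\qquad z^\star\sim\mathcal N(0,I_n),\qquad y=f(Ax^\star),
\]
where $f$ acts entrywise. Except in Theorem~\ref{thm:structured}, the matrix $A\in\R^{m\times n}$ has i.i.d.\ $\mathcal N(0,1)$ entries and is independent of $z^\star$. The reconstruction is $\widehat x(k)=\mathcal G_k\widehat z(k)$, where
\begin{equation}\label{eq:rule}
\widehat z(k)\in
\begin{cases}
\argmin\{\|z\|: f(A\mathcal G_kz)=y\},&\text{if this equation has a solution},\\[1ex]
\argmin\{\|f(A\mathcal G_kz)-y\|:\|z\|\le2\sqrt n\},&\text{otherwise}.
\end{cases}
\end{equation}
Ties are broken by any measurable rule.

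This is the rule of \cite{lihand} with one addition. Least squares is restricted to a latent ball, as in \cite{bora}, because for a periodic link it may have no minimizer on $\R^k$. The radius is the same for all $k$. Since $\|\widehat z(n)\|\le\|z^\star\|$, the ball also contains the solution of the full model, except with exponentially small probability.

Put $\dist_\pm(x,x')=\min(\|x-x'\|,\|x+x'\|)$. Let $\dist$ be $\dist_\pm$ when $f$ is even, and the Euclidean distance otherwise. We study
\[
E(k)=\E\,\dist(\widehat x(k),x^\star)^2 .
\]
The zero estimate has expected error $S=\sum_{i=1}^n\sigma_i^2$.

A useful benchmark is the full-model estimate from the linear data $u=Ax^\star$:
\begin{equation}\label{eq:linear}
\bar z=(A\mathcal G_n)^\dagger u,\qquad \bar x=\mathcal G_n\bar z,\qquad E_{\rm lin}=\E\|\bar x-x^\star\|^2 .
\end{equation}
By Gaussian conditioning, $\bar x=\E[x^\star\mid A,u]$. If $f$ is injective, then $\widehat x(n)=\bar x$, and so the full model is optimal for every matrix $A$. A gain therefore requires a link that loses information.

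\subsection{Main results}

Our main theorem concerns the two periodic links.

\begin{theorem}[Tunability under periodic measurements]\label{thm:main}
Let $f(u)=e^{\mathrm iu}$ or $f(u)=\cos u$, and let $0<\varepsilon<1$. There are $C,c>0$, depending only on $\varepsilon$, such that the following hold whenever $C\log n\le m\le n/C$.
\begin{enumerate}
\item[(i)] There is a spectrum for which
\[
E(3)\le\varepsilon S\qquad\text{and}\qquad E(n)\ge(1-\varepsilon)S .
\]
For this spectrum, the first inequality remains true with any number $m'\ge C\log n$ of measurements.
\item[(ii)] There is a spectrum for which
\[
E(3)\le C\qquad\text{and}\qquad E(n)\ge S^{1-\varepsilon}\ge e^{cm}.
\]
\end{enumerate}
In both cases, with $m$ measurements, $E(3)$ is within an absolute constant factor of the smallest expected error of any estimator.
\end{theorem}

In both spectra the first three singular values are equal and carry most of the energy. Thus $E(1)$ and $E(2)$ are of order $S$, and the error is large at both ends of the tunable family. With $m=\lfloor n/C\rfloor$, part (i) says that the tuned model succeeds with $O(\log n)$ measurements while the full model fails with order $n$.

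The next theorem shows that Gaussian phase retrieval behaves very differently.

\begin{theorem}[Gaussian phase retrieval]\label{thm:gaussian}
Let $f(u)=|u|$ or $f(u)=u^2$, and let $0<\varepsilon<1/2$. There are $C,c>0$, depending only on $\varepsilon$, with the following property. Suppose $C\le m<n$, take any spectrum, and put $T=\sum_{i>(1-\varepsilon)m}\sigma_i^2$. Then
\[
E(n)\le E_{\rm lin}+CT+e^{-cm}S,\qquad
\min_{k\in[n]}E(k)\ge E_{\rm lin}-\varepsilon T-e^{-cm}S .
\]
If $T\le cS$, the first inequality improves to
\[
E(n)\le E_{\rm lin}+\varepsilon T+e^{-cm}S .
\]
\end{theorem}

For example, let $\sigma_i=i^{-a}$ with $a>1/2$, and let $n\ge2m\to\infty$. Then $T/S\to0$. By \eqref{eq:ey} below, $E_{\rm lin}\ge\sum_{i>m}\sigma_i^2\ge c_aT$, where $c_a>0$ does not depend on $\varepsilon$. Therefore
\[
E(n)=(1+o(1))\min_kE(k)=(1+o(1))E_{\rm lin}.
\]
To leading order, the loss of the signs costs nothing and tuning gains nothing.

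For linear measurements, the optimality of the full model does not depend on the matrix. For phase retrieval it does.

\begin{theorem}[Phase retrieval with a general matrix]\label{thm:structured}
Let $f(u)=|u|$. Let $\Gamma(m)$ be the supremum of $E(n)/\min_kE(k)$ over all $n>m$, all spectra, and all deterministic $A\in\R^{m\times n}$. There are absolute constants $C,c>0$ such that, for all $m\ge C$,
\[
e^{cm}\le\Gamma(m)\le C\,2^m .
\]
\end{theorem}

\subsection{Discussion}

Theorems~\ref{thm:main} and~\ref{thm:structured} show that a large benefit from tuning needs no nonlinearity in the generator, no measurement noise, no error in the prior, and no failure of optimization.

The following informal picture explains Theorem~\ref{thm:main}. A long tail of weak directions, of total variance $\tau^2$, acts as phase noise. It reduces the correlation between each observation and the leading part of the signal to about $e^{-\tau^2/2}$. The minimum-norm rule, however, explains each residual by the single cheapest unwrapping, and so gives it the much larger weight $\tau^{-2}$. The rule thus trusts the data far too much. It sends directions of intermediate variance far outside their typical range, where it finds accidental fits better than the true one. Truncation removes those directions.

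The underlying defect, maximizing over many nuisance variables instead of averaging over them, goes back to Neyman and Scott \cite{neyman}. It also drives Theorem~\ref{thm:structured}. We count accidental fits by the moment method familiar from the random energy model \cite{derrida}, followed by a concentration step in the manner of Frieze \cite{frieze}.

The results have limits. Theorem~\ref{thm:main} uses a spectrum with three levels, and we make no such claim for power laws. The matrix in Theorem~\ref{thm:structured} is designed for the purpose. The theorems concern the rule \eqref{eq:rule}, and do not exclude that other forms of regularization give similar gains. Theorem~\ref{thm:gaussian} leaves open whether the gain is bounded for spectra with $T\gg E_{\rm lin}$, and it does not cover complex phase retrieval.

\subsection{Organization of the paper}

Section~\ref{sec:main} proves Theorem~\ref{thm:main}. The truncated model is treated in Section~\ref{sec:over}, and the full model in Sections~\ref{sec:under} and~\ref{sec:aux}. Section~\ref{sec:pr} proves the two theorems on phase retrieval. Appendix~\ref{app:lower} gives a lower bound for arbitrary estimators, and Appendix~\ref{app:facts} states the standard facts (F1)--(F5) that we use.

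\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $[n]=\{1,\dots,n\}$. The rows of $A$ are $a_1,\dots,a_m$, and $u_i=\langle a_i,x^\star\rangle$. We split $A=[A_k,\widetilde A_k]$ after its $k$-th column, and $\widetilde\Sigma_k=\operatorname{diag}(\sigma_{k+1},\dots,\sigma_n)$. A superscript $I\subset[m]$ selects rows. The letters $C,c$ denote positive constants that may change from line to line.

\section{Proof of the main theorem}\label{sec:main}

We first specify the spectrum. We then show that least squares in the three leading directions finds the signal. Finally, we show that the full model prefers a distant solution.

\subsection{Reduction to diagonal generators and choice of the spectrum}

As in \cite{lihand}, replacing $A$ by $AU$ and $x^\star$ by $U^\top x^\star$ reduces all three theorems to the case $\mathcal G_n=\Sigma$.

Let $\tau$ be a large parameter, put $s=e^{-\tau^2/2}$, and assume
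\begin{equation}\label{eq:range}
s^{-6}\log n\le m\le s^6n .
\end{equation}
In Section~\ref{sec:main}, the notation $o(\cdot)$ refers to $\tau\to\infty$, uniformly over \eqref{eq:range}, and all statements are for sufficiently large $\tau$. We use a large absolute constant $K\ge1$ and a small absolute constant $0<\eta_0\le1/24$, both fixed below. For $\eta\in\{0,\eta_0\}$, define
\[
\sigma=\tau^2e^{\eta s^2m},\qquad d=\lceil Ks^2m/\tau^2\rceil,\qquad N=n-d-3 .
\]
The spectrum is
\begin{equation}\label{eq:spectrum}
\sigma_i=
\begin{cases}
\sigma,&i\le3,\\
1/(\tau\sqrt d),&3<i\le d+3,\\
\tau/\sqrt N,&d+3<i\le n.
\end{cases}
\end{equation}
It is nonincreasing by \eqref{eq:range}, and $S=3\sigma^2+\tau^{-2}+\tau^2$.

Write $x^\star=(h^\star,w^\star,t^\star)\in\R^3\times\R^d\times\R^N$. Call $x^\star$ \emph{regular} if
\[
\|w^\star\|\le1\qquad\text{and}\qquad\bigl|\|t^\star\|^2-\tau^2\bigr|\le1 .
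\]
The Chernoff bound for chi-square variables gives
\begin{equation}\label{eq:regular}
\Pp(x^\star\text{ is not regular})\le e^{-\tau^2d/4}+2e^{-cN/\tau^4}\le2e^{-s^2m/4}.
\end{equation}

\subsection{Proof of Main Result}

The theorem follows from two propositions about the spectrum \eqref{eq:spectrum}.

\begin{proposition}\label{prop:over}
For $\eta\in\{0,\eta_0\}$, we have $E(3)\le6\tau^2$. If $\eta=0$, this holds with any number $m'\ge s^{-6}\log n$ of measurements.
\end{proposition}

\begin{proposition}\label{prop:under}
If $\eta=0$, then $E(n)\ge(1-o(1))S$. If $\eta=\eta_0$ and $0<\varepsilon<1$ is fixed, then $E(n)\ge\frac12\sigma^{2-\varepsilon}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\tau$ large in terms of $\varepsilon$, and take $C=s^{-6}$. For (i), let $\eta=0$. Then $S\ge3\tau^4$, so $6\tau^2\le\varepsilon S$, and the propositions give both inequalities.

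For (ii), let $\eta=\eta_0$. Then $E(3)\le6\tau^2\le C$. Since $\sigma^2\le S\le4\sigma^2$,
\[
E(n)\ge\tfrac12\sigma^{2-\varepsilon}\ge S^{1-\varepsilon}\ge e^{2(1-\varepsilon)\eta_0s^2m}.
\]
Finally, Lemma~\ref{lem:any} and \eqref{eq:ey} show that every estimator has expected error at least $(1-2/\pi)\sum_{i>m}\sigma_i^2\ge\tau^2/4$.
\end{proof}

\subsection{Main Result for the Overdetermined System}\label{sec:over}

\begin{proof}[Proof of Proposition~\ref{prop:over}]
Let $m'$ be the number of measurements, so that $m'=m$ when $\eta=\eta_0$. Given $x^\star$ and $A_3$, the vector $u$ has a density on $\R^{m'}$. The equation $f(A_3h)=f(u)$ is solvable only for $u$ in a countable union of three-dimensional affine spaces. Hence, almost surely, $\widehat x(3)=(\widehat h,0,0)$, where $\widehat h$ minimizes
\[
\widehat L(h)=\frac1{m'}\|f(A_3h)-y\|^2\qquad\text{over }\|h\|\le2\sigma\sqrt n .
\]

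Condition on a regular $x^\star$, and put $s_\star=e^{-(\|w^\star\|^2+\|t^\star\|^2)/2}\in[s/e,2s]$. We have $\E e^{\mathrm i\langle a,v\rangle}=e^{-\|v\|^2/2}$ for a standard Gaussian vector $a$. Up to an additive constant, the mean of $\widehat L(h)$ is therefore
\[
L(h)=
\begin{cases}
-2s_\star e^{-\|h-h^\star\|^2/2},&f(u)=e^{\mathrm iu},\\[1ex]
\frac12e^{-2\|h\|^2}-s_\star\bigl(e^{-\|h-h^\star\|^2/2}+e^{-\|h+h^\star\|^2/2}\bigr),&f(u)=\cos u.
\end{cases}
\]
In both cases,
\begin{equation}\label{eq:population}
-2s_\star e^{-\dist(h,h^\star)^2/2}\le L(h)\le\tfrac12e^{-2\|h\|^2}-s_\star e^{-\|h-h^\star\|^2/2}.
\end{equation}

The summands of $\widehat L$ lie in $[0,4]$. By (F1), $\widehat L$ is $C$-Lipschitz except with probability $2e^{-cm'}$, and its mean is $C$-Lipschitz. Hoeffding's inequality on a net of the ball gives, for $0<\theta<1$ and an absolute constant $c_0>0$,
\begin{equation}\label{eq:uniform}
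\Pp\Bigl(\sup_{\|h\|\le2\sigma\sqrt n}|\widehat L(h)-\E\widehat L(h)|>\theta\Bigr)
\le(C\sigma\sqrt n/\theta)^3e^{-c_0\theta^2m'}.
\end{equation}
We also require $\|h^\star\|\le\sigma\sqrt n$, which fails with probability at most $e^{-cn}$. The squared error never exceeds $8n\sigma^2+2\|x^\star\|^2$. By the Cauchy--Schwarz inequality, an event of probability $p$ thus contributes at most $Cn\sigma^2\sqrt p$ to $E(3)$.

\medskip\noindent\textbf{Case 1: $\eta=0$.}
Take $\theta=s^2/20$. By \eqref{eq:range}, \eqref{eq:regular} and \eqref{eq:uniform}, the exceptional events have total probability at most $n^{-3}$, and so contribute at most $1$. Outside them, choose $h$ with $\|h-h^\star\|=\tau$ and $\|h\|\ge\tau$. This point lies in the ball, and $L(h)\le s^4/2-s_\star s$ by \eqref{eq:population}. Every $h'$ with $\dist(h',h^\star)\ge2\tau$ satisfies $L(h')\ge-2s_\star s^4>L(h)+2\theta$. Hence $\dist(\widehat h,h^\star)\le2\tau$, and the squared error is at most $5\tau^2+2$.

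\medskip\noindent\textbf{Case 2: $\eta=\eta_0$.}
Now $\sigma\ge n^2$. Take $\theta=s/20$, and require $\eta_0\le c_0/20$. The exceptional events have total probability at most $\sigma^{-5}\le\sigma^{-4}n^{-2}$, and contribute at most an absolute constant. Regular signals with $\|h^\star\|<\tau$ have probability at most $(\tau/\sigma)^3$ and squared error at most $Cn\sigma^2$, so they contribute at most $1$. For the remaining signals, $L(h^\star)\le s^4/2-s_\star$. Every $h'$ with $\dist(h',h^\star)\ge3$ satisfies $L(h')\ge-2e^{-9/2}s_\star>L(h^\star)+2\theta$. The squared error is then at most $\tau^2+11$.
\end{proof}

\subsection{Main Result for the Underdetermined System}\label{sec:under}

Here and in Section~\ref{sec:aux}, we condition on a regular $x^\star$ with $\|h^\star\|\ge3\tau$. Such signals have probability $1-o(1)$, and the three lemmas below are uniform over them. Define
\[
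\ell(t,u)=\min\{(t-v)^2:f(v)=f(u)\},\qquad
g(t,u)=\frac1{2\pi}\int_0^{2\pi}\ell(t',u)\,dt'-\ell(t,u).
\]
Both functions are $2\pi$-periodic in each variable, bounded in absolute value by $\pi^2$, and $2\pi$-Lipschitz in $t$. For each $u$, the function $g(\cdot,u)$ has mean zero. Let $v_0>0$ be the mean of $g^2$ over $[0,2\pi]^2$. For $x=(h,w,0)$, put
\[
H(x)=\frac1m\sum_{i=1}^mg(\langle a_i,x\rangle,u_i),\qquad
\Phi(x)=H(x)-\frac{\tau^4d}{m}\|w\|^2-\frac{\tau^2}{m\sigma^2}\|h\|^2 .
\]
Note that
\begin{equation}\label{eq:scales}
K\tau^2s^2\le\frac{\tau^4d}m\le2K\tau^2s^2,\qquad
d\log\frac1s=\Bigl(\frac K2+o(1)\Bigr)s^2m,\qquad
d\log\tau=o(s^2m).
\end{equation}

The first lemma eliminates the tail coordinates. The second bounds $H$ near the true leading coordinates. The third produces an accidental fit.

\begin{lemma}\label{lem:reduce}
Write $\widehat x(n)=(\widehat h,\widehat w,\widehat t)$. With probability $1-o(1)$,
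\[
\Phi(\widehat h,\widehat w,0)\ge\sup\Phi-o(s).
\]
\end{lemma}

\begin{lemma}\label{lem:upper}
There is an absolute constant $C_1$, independent of $K$ and $\eta_0$, such that $|\E H(x)|\le C_1s$ if $\|h\|\ge3\tau$. If $\|w\|\ge3\tau$, then $|\E H(x)|\le C_1s^4$.

Moreover, let $B,r\ge1$, and suppose $\mathcal D:=(3\log B+d\log r)/(s^2m)\le K$. With probability $1-o(1)$,
\[
H(x)-\E H(x)\le\bigl(\sqrt{2v_0\mathcal D}+o(1)\bigr)s
\]
for all $x=(h,w,0)$ with $\|h\|\ge3\tau$, $\dist_\pm(h,h^\star)\le B$ and $\|w\|\le r$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Let $b=\sqrt{2v_0(K/4+3\eta)}$. With probability $1-o(1)$, $\sup\Phi\ge(b-o(1))s$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:under}]
Fix $K$ so that $\sqrt{v_0K/2}\ge2C_1$. In addition to the earlier conditions on $\eta_0$, require $\sqrt{6v_0\eta_0}\le C_1/2$. By Lemmas~\ref{lem:reduce} and~\ref{lem:lower}, with probability $1-o(1)$,
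\begin{equation}\label{eq:level}
\Phi(\widehat h,\widehat w,0)\ge(b-o(1))s,\qquad\text{where } b\ge2C_1 .
\end{equation}

\medskip\noindent\textbf{Case 1: $\eta=0$.}
Here $\sigma=\tau^2$, so $\|h^\star\|\le\tau^3$ with probability $1-o(1)$. For such a signal, suppose $\dist_\pm(\widehat x(n),x^\star)\le\|h^\star\|-3\tau$. Then $\|\widehat h\|\ge3\tau$, $\dist_\pm(\widehat h,h^\star)\le\tau^3$ and $\|\widehat w\|\le\tau^3$. Apply Lemma~\ref{lem:upper} with $B=r=\tau^3$, for which $\mathcal D=o(1)$. It gives $\Phi(\widehat h,\widehat w,0)\le(C_1+o(1))s$, contradicting \eqref{eq:level}.

Thus the error exceeds $\|h^\star\|-3\tau$ with probability $1-o(1)$. Since $h^\star/\tau^2\sim\mathcal N(0,I_3)$, we obtain $E(n)\ge(3-o(1))\tau^4=(1-o(1))S$.

\medskip\noindent\textbf{Case 2: $\eta=\eta_0$.}
Let $B=\sigma^{1-\varepsilon/2}$. With probability $1-o(1)$, we have $\|h^\star\|\ge B+3\tau$. Every $h$ with $\dist_\pm(h,h^\star)\le B$ then has $\|h\|\ge3\tau$. We bound $\Phi(h,w,0)$ for these $h$, using Lemma~\ref{lem:upper} and \eqref{eq:scales}.
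\begin{itemize}
\item If $\|w\|\le3\tau$, then $\Phi\le\bigl(C_1+\sqrt{6v_0\eta_0}+o(1)\bigr)s\le\bigl(\frac32C_1+o(1)\bigr)s$.
\item If $3\tau\le\|w\|\le s^{-1/2}$, then $\Phi\le\bigl(\sqrt{2v_0(K/4+3(1-\varepsilon/2)\eta_0)}+o(1)\bigr)s$.
\item If $s^{-1/2}\le\|w\|\le s^{-1}$, then $\Phi\le\bigl(\sqrt{2v_0K}+o(1)\bigr)s-K\tau^2s<0$.
\item If $\|w\|\ge s^{-1}$, then $\Phi\le\pi^2-K\tau^2<0$.
\end{itemize}
Each bound is smaller than the level in \eqref{eq:level}. Hence $\dist_\pm(\widehat h,h^\star)>B$ with probability $1-o(1)$, and $E(n)\ge B^2/2$.
\end{proof}

\subsection{Auxiliary Lemmas for the Underdetermined Regime}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $W=\widetilde A_{d+3}\widetilde A_{d+3}^\top/N$. By (F1) and \eqref{eq:range}, $\|W^{-1}-I\|\le Cs^3$ with probability $1-o(1)$.

Fix $x=(h,w,0)$ and $v\in\R^m$ with $f(v)=y$. Among signals with first two blocks $(h,w)$ and linear measurements $v$, the smallest squared latent norm is
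\[
\sigma^{-2}\|h\|^2+\tau^2d\|w\|^2+\tau^{-2}(v-Ax)^\top W^{-1}(v-Ax).
\]
The minimum of $\|v-Ax\|^2$ over such $v$ is $\sum_i\ell(\langle a_i,x\rangle,u_i)\le\pi^2m$. Minimize the display over $v$ and multiply by $\tau^2/m$. The result is $-\Phi(x)$, plus a term independent of $x$, plus an error of absolute value at most $Cs^3$. The pair $(\widehat h,\widehat w)$ minimizes this quantity, which proves the lemma.
\end{proof}

The other two lemmas use a Fourier estimate. For $x_1,\dots,x_p\in\R^n$, put
\[
\Delta(x_1,\dots,x_p)=\sum_{j\in\Z^p\setminus\{0\}}e^{-\|j_1x_1+\dots+j_px_p\|^2/2}.
\]
The summands are the Fourier coefficients of the law of $(\langle a_1,x_1\rangle,\dots,\langle a_1,x_p\rangle)$ modulo $2\pi$. Hence the density of this law with respect to the uniform distribution lies in $[1-\Delta,1+\Delta]$.

For $x=(h,w,0)$, we claim that, with an absolute constant $C$,
\begin{equation}\label{eq:delta}
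\Delta(x,x^\star)\le Cs\quad\text{if }\|h\|\ge3\tau,\qquad
\Delta(x,x^\star)\le Cs^4\quad\text{if }\|w\|\ge3\tau .
\end{equation}
Indeed, regularity gives
\[
\|jx+lx^\star\|^2\ge\|jh+lh^\star\|^2+\|jw+lw^\star\|^2+l^2(\tau^2-1).
\]
Suppose $\|h\|\ge3\tau$. The terms with $l=0$ sum to $O(s^9)$. For each $l\ne0$, we have $\sum_je^{-\|jh+lh^\star\|^2/2}\le C$, because the points $jh+lh^\star$ are spaced at least $3\tau$ apart on a line. Summing over $l$ gives the first bound.

Now suppose $\|w\|\ge3\tau$. Since $\|jw+lw^\star\|^2\ge j^2\|w\|^2/2-l^2$, we have $\|jx+lx^\star\|^2\ge4j^2\tau^2+l^2$. The terms with $j\ne0$ therefore sum to $O(s^4)$. Those with $j=0$ sum to $O(s^9)$, because $\|h^\star\|\ge3\tau$.

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
The function $g$ has mean zero under the uniform distribution. Hence $|\E H(x)|\le\pi^2\Delta(x,x^\star)$, and the first two claims follow from \eqref{eq:delta}.

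The region in the last claim contains a $1/\tau$-net of size at most
\[
2(CB\tau)^3(Cr\tau)^d=e^{(\mathcal D+o(1))s^2m}.
\]
At a net point, each summand of $H$ has variance at most $(1+Cs)v_0$, by \eqref{eq:delta}. Bernstein's inequality (F2) gives, for bounded $\beta>0$,
\[
\Pp\bigl(H(x)-\E H(x)\ge\beta s\bigr)\le e^{-(1-o(1))\beta^2s^2m/(2v_0)}.
\]
Since $s^2m\to\infty$, a union bound proves the claim on the net.

Fix a net point $x_0$. Let $\Omega$ be the supremum of $|(H-\E H)(x)-(H-\E H)(x_0)|$ over all $x=(h,w,0)$ with $\|x-x_0\|\le1/\tau$. Apply (F4) to the functions
\[
\phi_i(t)=g(\langle a_i,x_0\rangle+t,u_i)-g(\langle a_i,x_0\rangle,u_i).
\]
With $\kappa=8\pi/(\tau\sqrt m)$ and $\xi\sim\mathcal N(0,I_{d+3})$, this and Gaussian concentration give
\[
\E e^{\lambda\Omega}\le\E e^{\lambda\kappa\|\xi\|}\le e^{\lambda\kappa\sqrt{d+3}+\lambda^2\kappa^2/2}\qquad(\lambda>0).
\]
Thus $\Omega\le\kappa(\sqrt{d+3}+2s\sqrt{Km})=o(s)$, except with probability $e^{-2Ks^2m}$. A second union bound over the net completes the proof.
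\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $R=s^{-1/2}\tau^{-2}$. Let $\nu$ be the law of $(h,w,0)$, where $h\sim\mathcal N(0,\sigma^2I_3)$ and $w\sim\mathcal N(0,R^2I_d/d)$ are independent. The set
\[
\mathcal X=\{(h,w,0):\|h\|\le4\sigma,\ R/2\le\|w\|\le2R\}
\]
has $\nu(\mathcal X)\ge1/2$. By \eqref{eq:scales}, $\Phi=H-o(s)$ on $\mathcal X$. It suffices to bound $\sup_{\mathcal X}H$ from below.

\medskip\noindent\textbf{Step 1: resonant pairs.}
Call $(x,x')\in\mathcal X^2$ \emph{resonant} if there are integers $j,j',l$ such that
\[
q:=j^2+j'^2\ne0\qquad\text{and}\qquad\|jx+j'x'+lx^\star\|\le3\tau q^{1/4}.
\]
The last block of coordinates forces $|l|\le4q^{1/4}$. Under $\nu\otimes\nu$, the vector $jx+j'x'$ has the law of $\sqrt q\,x$. In each of the first two blocks, bound the probability of a ball by its volume times the maximum of the density. For given $j,j',l$, the inequality then has probability at most $(C\tau q^{-1/4}/\sigma)^3(C\tau q^{-1/4}/R)^d$. Summing over $j,j',l$ and using \eqref{eq:scales},
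\begin{equation}\label{eq:resonant}
(\nu\otimes\nu)(\text{resonant pairs})\le(C\tau)^{d+3}\sigma^{-3}R^{-d}=e^{-(K/4+3\eta+o(1))s^2m}.
\end{equation}
For a nonresonant pair, each term of $\Delta(x,x',x^\star)$ with $q\neq0$ is at most $e^{-9\tau^2\sqrt q/4-l^2/4}$. The terms with $q=0$ sum to $O(s^9)$. Hence $\Delta(x,x',x^\star)\le Cs^4$.

\medskip\noindent\textbf{Step 2: two moments.}
Put $p=e^{-b^2s^2m/(2v_0)}$. The right side of \eqref{eq:resonant} is $p\,e^{o(s^2m)}$. Let $x\in\mathcal X$. By \eqref{eq:delta}, the joint density of the $m$ pairs $(\langle a_i,x\rangle,u_i)$ modulo $2\pi$ is within a factor $e^{Cs^4m}$ of the uniform density. The moderate deviation estimate (F2) gives, uniformly in $x\in\mathcal X$,
\[
\Pp(H(x)\ge bs)=p\,e^{o(s^2m)}.
\]
For independent uniform $t,t',u$, the variable $g(t,u)+g(t',u)$ has mean zero and variance $2v_0$. By Step 1 and (F2), every nonresonant pair satisfies
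\[
\Pp\bigl(H(x)\ge bs,\ H(x')\ge bs\bigr)\le\Pp\bigl(H(x)+H(x')\ge2bs\bigr)\le p^2e^{o(s^2m)}.
\]
For resonant pairs we use the one-point estimate and \eqref{eq:resonant}. Therefore the variable $Z=\nu\{x\in\mathcal X:H(x)\ge bs\}$ has $\E Z=p\,e^{o(s^2m)}$ and $\E Z^2\le p^2e^{o(s^2m)}$. It follows that
\begin{equation}\label{eq:second}
\Pp\Bigl(\sup_{\mathcal X}H\ge bs\Bigr)\ge\frac{(\E Z)^2}{\E Z^2}\ge e^{-o(s^2m)}.
\end{equation}

\medskip\noindent\textbf{Step 3: concentration.}
Changing one row of $A$ changes $\sup_{\mathcal X}H$ by at most $2\pi^2/m$. By (F3), a deviation of size $\theta$ from the mean has probability at most $2e^{-c\theta^2m}$. Comparison with \eqref{eq:second} shows that $\E\sup_{\mathcal X}H\ge(b-o(1))s$. Applying the same inequality with $\theta=s^2$ proves the lemma.
\end{proof}

\section{Proofs for phase retrieval}\label{sec:pr}

\subsection{Main Result for Gaussian Measurements}

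The proof has two stages. The first shows that the minimum-norm solution has few wrong signs. The second shows that a few wrong signs cannot move it far from the linear estimate \eqref{eq:linear}.

\begin{proof}[Proof of Theorem~\ref{thm:gaussian}]
Constants in this proof may depend on $\varepsilon$. Let $k=\lfloor(1-\varepsilon/2)m\rfloor$, so that $\sigma_{k+1}^2\le2T/(\varepsilon m)$. Let $\gamma>0$ be a small constant to be chosen, and let $\delta>0$ be small in terms of $\gamma$ and $\varepsilon$. Call $I\subset[m]$ \emph{large} if $|I|\ge(1-\delta)m$. Let $\bar z_I$ be the projection of $z^\star$ onto the row space of $A^I\Sigma$.

\medskip\noindent\textbf{Step 1: a likely event.}
With probability at least $1-e^{-cm}$, the following four statements hold. The constants in (a) and (d) do not depend on $\gamma$ or $\delta$.

(a) For every large $I$ and every $z\in\R^n$,
\begin{equation}\label{eq:section}
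\|\Sigma z\|\le\frac C{\sqrt m}\bigl(\|A^I\Sigma z\|+\sqrt T\,\|z\|\bigr).
\end{equation}
Indeed, (F1) gives $\|\widetilde A_k\widetilde\Sigma_k\|\le C\sqrt T$. There are at most $(e/\delta)^{\delta m}$ large sets. By (F1) and a union bound, every $A_k^I$ has smallest singular value at least $c\sqrt m$. These two estimates control the first $k$ coordinates of $\Sigma z$, and the others have norm at most $\sigma_{k+1}\|z\|$.

(b) We have $\|\bar z\|^2\le2m$, and $\|\bar z-\bar z_I\|^2\le\gamma m$ for every large $I$. These variables are chi-square with $m$ and $m-|I|$ degrees of freedom. The second inequality fails for some $I$ with probability at most $(e/\delta)^{\delta m}2^{\delta m/2}e^{-\gamma m/4}$.

(c) Every $J\subset[m]$ with $|J|>\delta m$ satisfies $\|u^J\|^2\ge\delta^3m\|x^\star\|^2/32$. Indeed, $u/\|x^\star\|$ is standard Gaussian, and by Hoeffding's inequality at most $\delta m/2$ of its entries have modulus below $\delta/4$.

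(d) Let $P$ be the orthogonal projector onto $(\operatorname{Range}(A_k)+\R u)^\perp$. For a diagonal sign matrix $D$, let $v_D$ be the component of $Du$ orthogonal to $u$. Then $\|v_D\|\le C\|Pv_D\|$ for all $2^m$ choices of $D$. To see this, condition on $x^\star$ and $u$. The law of $A$ is invariant under left multiplication by orthogonal matrices that fix $u$. So the range of $P$ is a uniform subspace of $u^\perp$, of dimension $m-k-1\ge\varepsilon m/3$. By (F5), each inequality fails with probability at most $4^{-m}$ if $C$ is large.

\medskip\noindent\textbf{Step 2: few signs are wrong.}
Choose $\widehat z\in\{\widehat z(n),-\widehat z(n)\}$ so that $\widehat x=\Sigma\widehat z$ satisfies $\langle A\widehat x,u\rangle\ge0$. This choice depends only on $(A,u)$. Write $A\widehat x=Du$ and $J=\{i:D_{ii}=-1\}$, so that $\|u^J\|\le\|u^{J^c}\|$. Since $\bar z$ is feasible, $\|\widehat z\|\le\|\bar z\|$. On the event of Step 1,
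\[
2\|u^J\|^2\le\frac{4\|u^J\|^2\|u^{J^c}\|^2}{\|u\|^2}=\|v_D\|^2
\le C\|PA\Sigma\widehat z\|^2\le C\|\widetilde A_k\widetilde\Sigma_k\|^2\|\widehat z\|^2\le CTm .
\]
We have $\|A(\widehat x-\bar x)\|=2\|u^J\|$. So \eqref{eq:section} with $I=[m]$ gives
\begin{equation}\label{eq:crude}
\|\widehat x-\bar x\|^2\le CT .
\end{equation}
If also $\|x^\star\|^2>C\delta^{-3}T$, then (c) shows that $I=J^c$ is large.

\medskip\noindent\textbf{Step 3: their effect is small.}
Suppose $I=J^c$ is large. Both $\widehat z$ and $\bar z$ solve $A^I\Sigma z=u^I$, and $\bar z_I$ is the solution of least norm. By orthogonality and (b),
\[
\|\widehat z-\bar z_I\|^2=\|\widehat z\|^2-\|\bar z_I\|^2\le\|\bar z\|^2-\|\bar z_I\|^2=\|\bar z-\bar z_I\|^2\le\gamma m .
\]
Thus $\|\widehat z-\bar z\|^2\le4\gamma m$ and $A^I\Sigma(\widehat z-\bar z)=0$. Now \eqref{eq:section} gives
\begin{equation}\label{eq:fine}
\|\widehat x-\bar x\|^2\le C\gamma T .
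\end{equation}

\medskip\noindent\textbf{Step 4: expectations.}
We always have $\|\widehat x-\bar x\|^2\le4S\|\bar z\|^2$. The complement of the event of Step 1 therefore contributes at most $e^{-cm}S$ to $\E\|\widehat x-\bar x\|^2$, after decreasing $c$. Since $\bar x=\E[x^\star\mid A,u]$,
\[
E(n)\le\E\|\widehat x-x^\star\|^2=E_{\rm lin}+\E\|\widehat x-\bar x\|^2 .
\]
With \eqref{eq:crude}, this proves the first upper bound.

For $\lambda>0$ we have $\E e^{-\lambda\|x^\star\|^2}\le(1+2\lambda S)^{-1/2}$. Markov's inequality with $\lambda=1/(2\theta S)$ gives $\Pp(\|x^\star\|^2\le\theta S)\le\sqrt{e\theta}$. Using \eqref{eq:crude} when $\|x^\star\|^2\le C\delta^{-3}T$, and \eqref{eq:fine} otherwise, we get
\[
\E\|\widehat x-\bar x\|^2\le C\bigl(\gamma+\delta^{-3/2}\sqrt{T/S}\bigr)T+e^{-cm}S .
\]
Choose $\gamma$ small and then require $T/S$ to be small. This gives the improved upper bound.

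For the lower bound, use Lemma~\ref{lem:any}. The norm $\|\Lambda\|$ in that lemma is the maximum of $\|\Sigma z\|^2$ over unit vectors $z\in\ker(A\Sigma)$. It is at most $CT/m$ when \eqref{eq:section} holds, and at most $S$ always. Hence $E(k')\ge E_{\rm lin}-CT/m-e^{-cm}S$ for every $k'\in[n]$.
\end{proof}

\subsection{Main Result for General Measurement Matrices}

\begin{proof}[Proof of Theorem~\ref{thm:structured}]
\textbf{Upper bound.}
The vector $u$ has density proportional to $e^{-\|(A\Sigma)^\dagger u\|^2/2}$ on $\operatorname{Range}(A)$. Almost surely, the points of this subspace with the same magnitudes as $u$ are the vectors $Du$, where $D$ is a diagonal sign matrix that preserves the subspace. These matrices form a group and preserve Lebesgue measure on it. Given $y$, the vector $u$ therefore takes at most $2^m$ values, with probabilities proportional to the density. The minimum-norm rule selects a most likely value $\widehat u$, so $\Pp(u=\widehat u\mid y)\ge2^{-m}$.

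Given $u=\widehat u$, the signal has mean $\widehat x(n)$ and the covariance $\Lambda$ of Appendix~\ref{app:lower}. The triangle inequality for $\dist$ gives
\begin{align*}
\dist(\widehat x(n),\widehat x(k))^2
&\le2\Tr\Lambda+2\,\E[\dist(\widehat x(k),x^\star)^2\mid u=\widehat u]\\
&\le2\Tr\Lambda+2^{m+1}\,\E[\dist(\widehat x(k),x^\star)^2\mid y].
\end{align*}
Lemma~\ref{lem:any} gives $\Tr\Lambda\le3E(k)$. Taking expectations and using the triangle inequality again, we obtain $E(n)\le C2^mE(k)$.

\medskip\noindent\textbf{Lower bound: construction.}
Let $\beta>0$ be a small absolute constant, and then let $L$ be a large integer constant. Put $r=\lfloor m/(L+5)\rfloor$ and $n=2m$. Choose $B\in\R^{2r\times r}$ such that any $r$ of its rows are linearly independent. Then $|Bv|=|Bv'|$ implies $v'=\pm v$, because at least $r$ of the signs agree or at least $r$ disagree \cite{bce}.

Let the first $2r$ singular values equal $1$, and let all the others equal a small number $\omega$. Denote the first $2r$ latent coordinates by $(h,h')\in\R^r\times\R^r$. Denote the next $(L+1)r$ by $\xi_{jl}$, for $j\in[r]$ and $0\le l\le L$. Put $p=(h+h')/\sqrt2$ and $q=(h-h')/\sqrt2$, which are independent standard Gaussian vectors, and define
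\[
Y_{j0}=|p_j+\beta\xi_{j0}|,\qquad Y_{jl}=|p_j/\sqrt L+\xi_{jl}|\quad(1\le l\le L).
\]
For a large weight $M$, the measurements are the entries of $M^2|Bh|$ and $M^2|Bh'|$, the numbers $MY_{j0}$, and the numbers $Y_{jl}$ with $l\ge1$. Each is the modulus of a linear function of $x^\star$. Add zero rows to reach $m$ measurements.

The first two groups determine $h$ and $h'$ up to separate signs. Only their relative sign remains to be found. Changing it replaces $|p|$ by $|q|$.

\medskip\noindent\textbf{Lower bound: the truncated model.}
Almost surely the model of dimension $2r$ has no exact solution, so least squares is used. The true $(h,h')$ lies in the latent ball except with probability $e^{-r}$, when $L$ is large. On this event, let $M\to\infty$. Every limit point of the minimizers has the form $(\pm h,\pm h')$, and fits $Y_{\cdot0}$ at least as well as $(h,h')$ does. Its relative sign can be wrong only if
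\[
\bigl\||q|-Y_{\cdot0}\bigr\|\le\bigl\||p|-Y_{\cdot0}\bigr\|\le\beta\|\xi_{\cdot0}\| .
\]
The vector $|q|$ is independent of $(p,\xi)$ and has density at most $1$. So this event has probability at most the expected volume of a ball of radius $\beta\|\xi_{\cdot0}\|$ in $\R^r$. That is at most $(C\beta)^r\le e^{-r}$ for small $\beta$. The estimate has norm at most $2\sqrt n$. By the reverse Fatou lemma and the Cauchy--Schwarz inequality, we may choose $M$ large and $\omega$ small so that
\begin{equation}\label{eq:truncated}
E(2r)\le Cne^{-r/2}.
\end{equation}

\medskip\noindent\textbf{Lower bound: the full model.}
The four choices $(\pm h,\pm h')$ have equal norm. Define
\[
Q(v)=\sum_{j=1}^r\Bigl[\beta^{-2}(Y_{j0}-|v_j|)^2+\sum_{l=1}^L\bigl(Y_{jl}-|v_j|/\sqrt L\bigr)^2\Bigr].
\]
The least squared norm of the remaining latent coordinates is $Q(p)$ for the correct relative sign, and $Q(q)$ for the wrong one. Thus the squared error of the full model is at least $4$ on the event
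\[
\mathcal E=\{Q(q)<Q(p),\ \|h\|\ge1,\ \|h'\|\ge1\}.
\]

Let $\widetilde\Pp$ be the law obtained by multiplying $q$ by $1.1$ and leaving $(p,\xi)$ unchanged. Its relative entropy with respect to $\Pp$ is $\frac r2(0.21-\log1.21)\le r/100$. Under $\widetilde\Pp$, the difference $Q(q)-Q(p)$ is a sum of $r$ i.i.d.\ terms whose mean is at most
\[
C\beta^{-2}-2\sqrt L\;\widetilde\E\bigl[Y_{11}(|q_1|-|p_1|)\bigr].
\]
As $L\to\infty$, the last expectation tends to $0.2/\pi>0$. Fix $L$ so that the mean is negative. By the law of large numbers, $\widetilde\Pp(\mathcal E)\to1$ as $r\to\infty$. The data processing inequality gives
\[
\widetilde\Pp(\mathcal E)\log\frac1{\Pp(\mathcal E)}\le\frac r{100}+\log2 .
\]
Hence $E(n)\ge e^{-r/20}$ for large $r$. Together with \eqref{eq:truncated}, this proves $\Gamma(m)\ge e^{cm}$.
\end{proof}

\appendix

\section{A lower bound for arbitrary estimators}\label{app:lower}

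Given $(A,u)$, the signal has law $\mathcal N(\bar x,\Lambda)$. Here $\Lambda=\Sigma\Pi\Sigma$, and $\Pi$ is the orthogonal projector onto $\ker(A\Sigma)$. Since $\Pi$ has rank at least $n-m$,
\begin{equation}\label{eq:ey}
E_{\rm lin}=\E\Tr\Lambda\ge\sum_{i>m}\sigma_i^2 .
\end{equation}
This bound appears in \cite{asim}. The next lemma allows for the global sign.

\begin{lemma}\label{lem:any}
Every estimator $\widetilde x$ that is a function of $(A,u)$ satisfies
\[
\E\,\dist_\pm(\widetilde x,x^\star)^2\ge E_{\rm lin}-\frac2\pi\E\|\Lambda\|\ge\Bigl(1-\frac2\pi\Bigr)E_{\rm lin}.
\]
\end{lemma}

\begin{proof}
Let $\xi\sim\mathcal N(0,1)$, $\mu\ge0$ and $\rho=\Pp(|\xi|\le\mu)$. Then $\E|\mu+\xi|=\mu\rho+\sqrt{2/\pi}\,e^{-\mu^2/2}$. The square $[-\mu,\mu]^2$ lies in the disc of radius $\sqrt2\mu$, so $\rho^2+e^{-\mu^2}\le1$. By the Cauchy--Schwarz inequality, $(\E|\mu+\xi|)^2\le\mu^2+2/\pi$.

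Condition on $(A,u)$, and write $\widetilde x=\theta v$ with $\theta\ge0$ and $\|v\|=1$. Then
\begin{align*}
\E\,\dist_\pm(\widetilde x,x^\star)^2
&=\theta^2-2\theta\,\E|\langle v,x^\star\rangle|+\|\bar x\|^2+\Tr\Lambda\\
&\ge\|\bar x\|^2+\Tr\Lambda-(\E|\langle v,x^\star\rangle|)^2
\ge\Tr\Lambda-\tfrac2\pi\,v^\top\Lambda v .
\end{align*}
Average over $(A,u)$.
\end{proof}

\section{Standard probabilistic facts}\label{app:facts}

\begin{itemize}
\item[(F1)] \emph{Gaussian matrices} \cite{vershynin,hmt}. Let $X$ be a $p\times q$ standard Gaussian matrix and $t>0$. If $p\ge q$, its singular values lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$. For any $p,q$ and any fixed matrix $D$, we have $\|XD\|\le\|D\|_F+(\sqrt p+t)\|D\|$, except with probability $e^{-t^2/2}$.

\item[(F2)] \emph{Bernstein's inequality and moderate deviations} \cite{blm}, \cite[Theorem~3.7.1]{dz}. Let $\bar X_m$ be the average of $m$ i.i.d.\ centered variables, bounded by $M$ in absolute value and of variance $v>0$. Then $\Pp(\bar X_m\ge t)\le e^{-mt^2/(2v+2Mt/3)}$. If their law is fixed, $t\downarrow0$ and $mt^2\to\infty$, then $\log\Pp(\bar X_m\ge t)=-(1+o(1))mt^2/(2v)$.

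\item[(F3)] \emph{Bounded differences} \cite{blm}. Suppose a function $F$ of $m$ independent variables changes by at most $M/m$ when one of them is changed. Then $\Pp(|F-\E F|\ge t)\le2e^{-2mt^2/M^2}$.

\item[(F4)] \emph{Symmetrization and contraction} \cite[Lemma~6.3 and Theorem~4.12]{lt}. Let $a_1,\dots,a_m$ be independent Gaussian vectors. Let $\phi_i$ be an $M$-Lipschitz function that is determined by $a_i$ and has $\phi_i(0)=0$. For a bounded set $\mathcal V$, independent random signs $\epsilon_i$, and $\lambda>0$,
\[
\E\exp\Bigl(\lambda\sup_{v\in\mathcal V}\Bigl|\sum_i\bigl(\phi_i(\langle a_i,v\rangle)-\E\phi_i(\langle a_i,v\rangle)\bigr)\Bigr|\Bigr)
\le\E\exp\Bigl(4M\lambda\sup_{v\in\mathcal V}\Bigl|\sum_i\epsilon_i\langle a_i,v\rangle\Bigr|\Bigr).
\]

\item[(F5)] \emph{Random projections} \cite[Lemma~2.2]{dg}. Let $P$ project onto a uniform $q$-dimensional subspace of $\R^p$, and let $\|v\|=1$. For $0<\theta<1$, we have $\Pp(\|Pv\|^2\le\theta q/p)\le(e\theta)^{q/2}$.
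\end{itemize}

\end{document}
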